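# Worst-Case Error and Hardness of Susceptibility Propagation with Diagonal Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved susceptibility propagation of Yasuda and Tanaka feeds the linear response back into belief propagation so that the variances become consistent. We show that this feedback can simulate a directed network. As a result, there are Ising systems of arbitrarily large girth on which the ordinary method is accurate to any prescribed tolerance, while every solution of the improved method has a mean magnetization error arbitrarily close to 2, the largest possible value. Moreover, for sufficiently large constant bounds on the degrees and fields and a sufficiently small constant tolerance, solving the improved equations is PPAD-complete. The constructed systems have nonzero fields and couplings of both signs, and they are exactly solvable.

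## I. INTRODUCTION

Message-passing approximations are a standard means of estimating the magnetizations and covariances of Markov random fields. Belief propagation (BP) looks for stationary points of the Bethe free energy [1], and susceptibility propagation (SusP) obtains covariances from the linear response at such a point [2, 3]. On a graph with loops, the variance that SusP assigns to an Ising spin generally differs from $1-m_i^2$.

Yasuda and Tanaka [4] removed this discrepancy by adding one adjustable quadratic term per spin to the free energy. Their improved susceptibility propagation (I-SusP) is exact on trees. With the naive mean-field free energy in place of the Bethe one, it becomes the adaptive Thouless–Anderson–Palmer (TAP) equation [5]. They found it robust across random networks, expected the feedback to improve BP itself, and noted that its synchronous updates cost the same order as those of SusP.

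Raymond and Ricci-Tersenghi showed that, on a fixed graph with weak couplings, the diagonal constraint reduces the magnetization error from $O(J^3)$ to $O(J^4)$ [6]. In a later study of such constraints, they observed runs that did not converge and left convergence as an open question [7]. For BP, nonconvergence can be circumvented: Shin [8] finds an approximate fixed point in polynomial time when the degrees and parameters are bounded. It is therefore natural to ask whether I-SusP is accurate at least where SusP is accurate, and whether it too has an efficient solver.

In this paper, we answer both questions by one construction, which uses nonzero fields, couplings of both signs, and large constant degrees. The first answer is negative by the largest possible margin (Theorem 2). The second is negative unless all of PPAD [9], the class of Brouwer fixed-point problems, is solvable in polynomial time (Theorem 3). For message-passing solvers we also obtain an unconditional linear lower bound on the number of sweeps. All of these bounds hold at any prescribed girth, so exactness on trees does not extend, even approximately, to locally tree-like systems on which SusP succeeds. We know of no earlier lower bounds of this kind for I-SusP.

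## II. SCHEME OF CONSTRUCTION

### A. Bethe Free Energy and Diagonal Matching Equation

Consider $n$ spins $S_i=\pm1$ on a graph $(V,E)$ with weight $\exp(\sum_ih_iS_i+\sum_{(i,j)\in E}J_{ij}S_iS_j)$. We write $t_{ij}:=\tanh J_{ij}$ and $v_i:=1-m_i^2$, and $\partial i$ denotes the neighbors of $i$. The Bethe Gibbs free energy (GFE) is

$$G(m)=\sum_i\{s(m_i)-h_im_i\}+\sum_{(i,j)\in E}g(m_i,m_j;t_{ij}).\tag{1}$$

Here $-s(x)$ is the entropy of a spin with mean $x$, and $s(x)+s(y)+g(x,y;t)$ is the exact GFE of a coupled pair in zero field. On a forest, $G$ is the exact GFE. Its gradient then inverts the map from additional fields to magnetizations, and its Hessian is the inverse covariance matrix.

The pair distribution proportional to $(1+aS)(1+bS')(1+tSS')$ has means

$$x=\frac{a+tb}{1+tab},\qquad y=\frac{b+ta}{1+tab}.\tag{2}$$

For $|t|<1$ this is a bijection of $[-1,1]^2$ with Jacobian $(1-t^2)(1-tab)/(1+tab)^3>0$. Hence $a$ and $b$ are smooth functions of $(x,y,t)$ up to the boundary of the square. The $x$-derivative of the pair GFE is $\tanh^{-1}a=\tanh^{-1}x-\tanh^{-1}(tb)$, which gives

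$$\begin{aligned}
U(x,y;t)&:=-\partial_xg=\tanh^{-1}(tb),\\
k(x,y;t)&:=-\partial_x\partial_yg=\frac{t}{1-t^2}\,\frac{1+tab}{1-tab},\\
\omega(x,y;t)&:=\partial_x^2g=k\,\frac{t(1-b^2)}{1-t^2b^2}.
\end{aligned}\tag{3}$$

The quantity $U$ is the BP message received by the first spin. Subscripts $ij$ denote evaluation at $(m_i,m_j;t_{ij})$.

The extended GFE of Ref. [4] is $G^\dagger(m,\Lambda)=G(m)-\frac12\sum_i\Lambda_iv_i$. Its gradient $F$ and Hessian $P$ with respect to $m$ are

$$F_i=\tanh^{-1}m_i-h_i-\sum_{j\in\partial i}U_{ij}+\Lambda_im_i,\tag{4}$$

$$P_{ii}=\frac1{v_i}+\sum_{j\in\partial i}\omega_{ij}+\Lambda_i,\qquad P_{ij}=-k_{ij}\quad(i\ne j).\tag{5}$$

For $0\le\delta\le1/2$, we call $(m,\Lambda)\in(-1,1)^n\times\mathbb R^n$ a *$\delta$-solution* of I-SusP if $P$ is positive definite and, with $\chi:=P^{-1}$,

$$|F_i|\le\delta,\qquad|1/\chi_{ii}-1/v_i|\le\delta\qquad\text{for all }i.\tag{6}$$

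A *solution* is a $0$-solution. Reference [4] also asks that $m$ minimize $G^\dagger(\cdot,\Lambda)$ globally, which will be automatic for our systems. BP and the ordinary SusP correspond to $\Lambda=0$, $F=0$, and $\chi=P^{-1}$.

We need two general facts. First, for each $m$ there is exactly one $\Lambda=\Lambda(m)$ with $P\succ0$ and $\chi_{ii}=v_i$ for all $i$. These equations are the stationarity conditions of

$$\Phi(\Lambda):=\sum_iv_iP_{ii}-\ln\det P,\tag{7}$$

which is strictly convex on $\{P\succ0\}$ and diverges at the boundary and at infinity.

Second, the right-hand condition in Eq. (6) implies $|\chi_{ij}|\le2$, $|\chi_{ii}-v_i|\le2\delta$, and

$$|\Lambda_i|\le\delta+\sum_{j\in\partial i}|\omega_{ij}|+2\Big(\sum_{j\in\partial i}|k_{ij}|\Big)^2.\tag{8}$$

To see Eq. (8), let the superscript $(i)$ denote deletion of row and column $i$. The Schur complement formula gives $P_{ii}=1/\chi_{ii}+\sum_{j,l}k_{ij}[(P^{(i)})^{-1}]_{jl}k_{il}$ and $0\prec(P^{(i)})^{-1}\preceq\chi^{(i)}$.

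### B. Three-Port Tree and Constructed System

Fix a rational $\tau\in(0,1/2]$ and an integer $\ell\ge2$. Let $T$ be the tree formed by three paths of $\ell$ links that leave a common center, with $t=\tau$ on every link. Its leaves $p=1,2,3$ are called *ports*. Let $w$ be the neighbor of the center on the path to port 1. We put the field $\tanh^{-1}\tau+\tanh^{-1}\tau^3$ on $w$, the field $-\tanh^{-1}\tau^2$ on both neighbors of $w$, and no field elsewhere.

The BP equations on $T$ hold when $w$ sends $\tanh^{-1}\tau^2$ to each neighbor, receives $-\tanh^{-1}\tau^3$ from each, and all other messages vanish. Therefore $w$ has magnetization $\mu:=\tau/(1+\tau^2)$, and every other spin has magnetization zero. Let $X$ be the covariance matrix of $T$. Its entries are positive, and $X_{pp}=1$. Moreover,

$$\langle S_pS_qS_{q'}\rangle_T=0\qquad\text{for all ports }p,q,q'.\tag{9}$$

This is immediate when two indices coincide. Otherwise, the three spins are independent given the center spin, with conditional means proportional to it, and the center spin has mean zero.

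Let $\circ$ denote the entrywise product. Since $X\circ X\succ0$, there is a unique vector $\alpha$ with

$$\sum_{u'\in T}X_{uu'}^2\,\alpha_{u'}=2X_{u1}X_{u2}\qquad(u\in T).\tag{10}$$

Appendix A shows that $\alpha_w>0$. Thus $\gamma:=4\mu X_{3w}\alpha_w$ is positive.

A *$B$-bounded network* consists of a finite set of *terminals*, a real number $h_i$ for each terminal, and an integer matrix $A$ with zero diagonal and $\sum_j(|A_{ij}|+|A_{ji}|)\le B$ for every $i$. The matrix need not be symmetric.

Given such a network and $0<\varepsilon\le\tau$, we build an Ising system. Each terminal $i$ is a spin with field $h_i$. For each ordered pair with $A_{ji}\ne0$, we add $\lfloor|A_{ji}|/(\gamma\varepsilon^3)\rfloor$ *quadruples*. A quadruple consists of four copies of $T$, one for each $(e_1,e_2,e_3)\in\{\pm\varepsilon\}^3$ satisfying

$$e_1e_2e_3=-\varepsilon^3\operatorname{sgn}A_{ji}.\tag{11}$$

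In each copy, ports 1 and 2 are linked to $i$, and port 3 is linked to $j$. The link at port $p$ has $t=e_p$, and its terminal is denoted by $[p]$. Over a quadruple,

$$\sum e_p=0,\qquad\sum e_pe_q=0\quad(p\ne q).\tag{12}$$

From here through Sec. III, constants in $O(\cdot)$ depend only on $\tau,\ell,B$, and $\varepsilon$ is small in terms of these parameters. Each terminal meets $O(\varepsilon^{-3})$ quadruples. Every cycle crosses some copy from one port to another, so the girth is at least $2\ell+2$.

### C. Exact Solution

By Eq. (9) and $\langle S_p\rangle_T=0$, summing over the spins of one copy leaves a factor proportional to

$$\Big\langle\prod_p(1+e_pS_{[p]}S_p)\Big\rangle_T=1+e_1e_2X_{12}+S_iS_j\,e_3(e_1X_{13}+e_2X_{23}).$$

Reversing $S_iS_j$ has the same effect as reversing $(e_1,e_2)$, which permutes the copies of a quadruple. The product of the four factors is therefore constant. Hence **the terminals are exactly independent, with $\langle S_i\rangle=\tanh h_i$**.

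Given the terminals, the copies are independent, and each has a law within $O(\varepsilon)$ of that of the isolated tree. Thus every exact magnetization and covariance is within $O(\varepsilon)$ of its value in the *decoupled system*, in which all port links are deleted.

## III. IMPROVED SUSCEPTIBILITY PROPAGATION ON THE CONSTRUCTED SYSTEM

Since a terminal has $O(\varepsilon^{-3})$ neighbors, we evaluate the contribution of each copy up to $O(\varepsilon^4)$.

### A. Belief Propagation with Small $\Lambda$

In this subsection, we assume only that

$$|F_u|\le\varepsilon^4\quad\text{and}\quad\Lambda_u=O(\varepsilon^2)\qquad\text{at every nonterminal node }u.\tag{13}$$

Fix a copy. Let $y=(y_u)_{u\in T}$ be its part of $m$, and put $x_p:=m_{[p]}$ and $k_p:=k(x_p,y_p;e_p)$. By Eq. (4), $y$ is the exact magnetization of the isolated tree in the additional field

$$\phi_u=\sum_p\delta_{up}\,U(y_p,x_p;e_p)-\Lambda_uy_u+F_u.\tag{14}$$

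Let $X(\phi)$ be the covariance of the tree in this field, so that $X(\phi)_{uu}=v_u$.

Since $\phi=O(\varepsilon)$, we have $y_u=\mu\delta_{uw}+O(\varepsilon)$. Apply Eq. (2) with $(x,y,t)=(x_p,y_p,e_p)$. It gives successively $b=O(\varepsilon)$, $a=x_p+O(\varepsilon^2)$, and $b=y_p-e_px_p+O(\varepsilon^3)$. Hence, uniformly in $x_p$,

$$\begin{aligned}
U(x_p,y_p;e_p)&=e_py_p-e_p^2x_p+O(\varepsilon^4),&U(y_p,x_p;e_p)&=e_px_p+O(\varepsilon^3),\\
\omega(x_p,y_p;e_p)&=e_p^2+O(\varepsilon^4),&\omega(y_p,x_p;e_p)&=e_p^2v_{[p]}+O(\varepsilon^4),\\
k_p&=e_p+O(\varepsilon^3).
\end{aligned}\tag{15}$$

It follows that $\phi_u=\sum_p\delta_{up}e_px_p-\mu\Lambda_w\delta_{uw}+O(\varepsilon^3)$. The first-order part of $\phi$ is supported on the ports, whose third cumulants vanish by Eq. (9). Taylor expansion therefore yields

$$y_p=\sum_qX_{pq}e_qx_q-\mu X_{pw}\Lambda_w+O(\varepsilon^3),\qquad X(\phi)_{pq}=X_{pq}+O(\varepsilon^2).\tag{16}$$

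Because $X_{pp}=1$, the message from port $p$ to its terminal is

$$U(x_p,y_p;e_p)=\sum_{q\ne p}e_pe_qX_{pq}x_q-\mu e_pX_{pw}\Lambda_w+O(\varepsilon^4).$$

The four copies of a quadruple share the same $x_q$, so the first term cancels by Eq. (12). For each terminal $j$, we obtain

$$\sum_{u\in\partial j}U_{ju}=-\mu\sum_{\text{copies}}\ \sum_{p:[p]=j}e_pX_{pw}\Lambda_w+O(\varepsilon),\tag{17}$$

where $\Lambda_w$ refers to the node $w$ of the copy being summed.

We turn to the Hessian. Its block on the copy is $X(\phi)^{-1}+\operatorname{diag}d$, where

$$d_u:=\Lambda_u+\sum_p\delta_{up}\,\omega(y_p,x_p;e_p).\tag{18}$$

Since $d=O(\varepsilon^2)$, this block is positive definite, and its inverse is

$$Q=X(\phi)-X(\operatorname{diag}d)X+O(\varepsilon^3).\tag{19}$$

In particular, $Q=X+O(\varepsilon)$, and $Q_{pq}=X_{pq}+O(\varepsilon^2)$ on the ports.

Let $\tilde P$ be the Schur complement of $P$ on the terminals. Each ordered pair of ports $(p,q)$ of a copy contributes

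$$\delta_{pq}\,\omega(x_p,y_p;e_p)-k_pQ_{pq}k_q=-(1-\delta_{pq})e_pe_qX_{pq}+O(\varepsilon^4)$$

to the entry $\tilde P_{[p][q]}$. The leading term again cancels in each quadruple, so

$$\tilde P=\operatorname{diag}(1/v_i+\Lambda_i)+W,\qquad\max_i\sum_j|W_{ij}|=O(\varepsilon).\tag{20}$$

Whenever $P\succ0$, the terminal block of $\chi$ is $\tilde P^{-1}$. For $u,u'$ in a copy and $l$ outside it, block inversion also gives

$$\chi_{ul}=\sum_pQ_{up}k_p\chi_{[p]l},\qquad\chi_{uu'}=Q_{uu'}+\sum_{p,q}Q_{up}k_p\,\chi_{[p][q]}\,k_qQ_{qu'}.\tag{21}$$

Now fix any $\Lambda$ that is $O(\varepsilon^2)$ on the copies and $O(\varepsilon)$ on the terminals. Equation (13) holds at every stationary point of $G^\dagger(\cdot,\Lambda)$. Since $1/v_i\ge1$, Eq. (20) shows that $\tilde P\succ0$, and hence $P\succ0$, at every such point.

We count these points by a degree argument, as was done for BP in Ref. [10]. With $m=\tanh\theta$, the map $\theta\mapsto F$ is the identity plus a bounded map, so its Brouwer degree is one. Each zero has Jacobian determinant $\det P\prod_iv_i>0$. Thus there is exactly one stationary point. It is the global minimizer, because $F_i$ has the sign of $m_i$ whenever $|m_i|$ is close to 1.

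For $\Lambda=0$, this proves that BP has a unique fixed point. There, Eq. (17) gives $m_i=\tanh h_i+O(\varepsilon)$ on the terminals, and Eq. (20) gives $\tilde P^{-1}=\operatorname{diag}(v_i)+O(\varepsilon)$ entrywise. Together with Eq. (21), these show that all BP magnetizations and SusP covariances are within $O(\varepsilon)$ of those of the decoupled system. By Sec. II C, they are within $O(\varepsilon)$ of the exact values.

### B. Diagonal Matching

Let $(m,\Lambda)$ be an arbitrary $\varepsilon^4$-solution of I-SusP. We first show that it satisfies Eq. (13). In this step we use only the exact relations (14), (18), and (21), with $Q:=(X(\phi)^{-1}+\operatorname{diag}d)^{-1}$.

A node of a copy has degree at most three, so Eq. (8) gives $\Lambda_u=O(1)$. Hence $\phi=O(1)$, and the smallest eigenvalue of $X(\phi)$ is at least a constant $c>0$. By Eq. (21), $Q$ is dominated by the corresponding block of $\chi$, so its entries are at most 2 in modulus. Equation (3) gives $k_p=O(\varepsilon)$. Equations (6) and (21) then imply $Q_{uu}=v_u+O(\varepsilon^2)$.

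The diagonal of the identity $X(\phi)-Q=X(\phi)(\operatorname{diag}d)Q$ therefore reads

$$(X(\phi)\circ Q)\,d=O(\varepsilon^2).$$

By the Schur product theorem, $X(\phi)\circ Q\succeq c\operatorname{diag}(Q_{uu})$, and $Q_{uu}\ge c/2$. Thus $d=O(\varepsilon^2)$. The terms $\omega$ in Eq. (18) are $O(\varepsilon^2)$ by Eq. (3), so Eq. (13) holds and the expansions of Sec. III A apply.

Next, consider distinct terminals $i$ and $j$. Equation (20) gives

$$\tilde P_{ii}\chi_{ij}=-\sum_{l\ne i}W_{il}\chi_{lj}=O(\varepsilon).$$

Positive definiteness implies $\tilde P_{ii}\ge1/\chi_{ii}$, so $|\chi_{ij}|\le O(\varepsilon)\chi_{ii}$. Inserting this in $\tilde P_{ii}\chi_{ii}+\sum_{l\ne i}W_{il}\chi_{li}=1$ yields $\tilde P_{ii}=1/\chi_{ii}+O(\varepsilon^2)$. With Eqs. (6) and (20), we conclude that

$$\chi_{ij}=O(\varepsilon),\qquad\Lambda_i=O(\varepsilon).\tag{22}$$

Finally, take a copy with $[1]=[2]=i$ and $[3]=j$, and substitute Eq. (19) in Eq. (21) with $u'=u$. The terms with $p=q$ cancel the contribution of $\omega$ to $d$, up to $O(\varepsilon^3)$. The terms joining port 3 to another port are $O(\varepsilon^3)$ by Eq. (22). What remains is

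$$\chi_{uu}=v_u-\sum_{u'}X_{uu'}^2\Lambda_{u'}+2e_1e_2v_iX_{u1}X_{u2}+O(\varepsilon^3).$$

Since $\chi_{uu}=v_u+O(\varepsilon^4)$, comparison with Eq. (10) gives

$$\Lambda_u=\alpha_u\,e_1e_2\,v_i+O(\varepsilon^3).\tag{23}$$

### C. Connection to Directed Networks

Substitute Eq. (23) in Eq. (17). Port $p$ contributes $-\mu X_{pw}\alpha_w\,e_pe_1e_2\,v_i+O(\varepsilon^4)$. For $p=1,2$, the leading term sums to zero over a quadruple. For $p=3$, it sums to $\gamma\varepsilon^3v_i\operatorname{sgn}A_{ji}$ by Eq. (11).

Up to $O(\varepsilon)$, the quadruples belonging to $A_{ji}$ therefore exert the field $A_{ji}v_i$ on $j$ and no field on $i$. Combining this with Eqs. (4) and (22) and with Secs. II C and III A, we have proved the following.

**Theorem 1.** *For each $\tau,\ell,B$ there are $C,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the system built from any $B$-bounded network has these properties.*

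1. *The terminals are independent, with $\langle S_i\rangle=\tanh h_i$.*
2. *BP has a unique fixed point. Every BP magnetization and every SusP covariance, including the variances, is within $C\varepsilon$ of the exact value.*
3. *Every $\varepsilon^4$-solution of I-SusP satisfies, at each terminal $j$,*
$$\Big|\tanh^{-1}m_j-h_j-\sum_iA_{ji}(1-m_i^2)\Big|\le C\varepsilon.\tag{24}$$
4. *At every solution of I-SusP, $m$ is the unique global minimizer of $G^\dagger(\cdot,\Lambda)$.*

The interaction in Eq. (24) is absent from the Ising system and is produced entirely by the feedback. The loop through $i$ and ports 1 and 2 makes $\Lambda_w$ proportional to $v_i$. This shifts the only magnetized spin of the tree, and the shift reaches $j$ through port 3.

## IV. LOWER BOUNDS

### A. Error of Magnetizations

Reference [4] measures accuracy by $D_V:=n^{-1}\sum_i|\langle S_i\rangle-m_i|$, which never exceeds 2.

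Take two terminals $i,j$ and a large integer $K$. Set $h_i=0$, $h_j=K$, $A_{ji}=-2K$, and $A_{ij}=0$. By Theorem 1, every solution has $m_i=O(\varepsilon)$ and

$$m_j=-\tanh K+O(\varepsilon),\qquad\text{whereas}\qquad\langle S_j\rangle=\tanh K.\tag{25}$$

To transfer this error to $D_V$, attach $M$ leaves with zero field to $j$ by links with $t=t_*\in(0,1)$. A leaf $u$ with $\Lambda_u=0$ adds to $P$ the inverse covariance matrix of the pair $(j,u)$, minus $1/v_j$ in the entry $jj$. Eliminating $u$ thus restores the old matrix $P$. If $c_{ju}$ is the pair covariance, then

$$\chi_{ul}=\frac{c_{ju}}{v_j}\chi_{jl}\quad(l\ne u),\qquad\chi_{uu}=v_u+\Big(\frac{c_{ju}}{v_j}\Big)^2(\chi_{jj}-v_j).$$

By uniqueness, $\Lambda(m)$ is therefore the old vector extended by zeros.

The equation $F_u=0$ now says that the leaf's parameter $a$ in Eq. (2) vanishes. Hence the leaf sends the zero message to $j$, and $c_{ju}=t_*v_j$. The solutions of I-SusP, and likewise the BP fixed point and its SusP covariances, are thus the old ones extended by

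$$m_u=t_*m_j,\qquad\chi_{ul}=t_*\chi_{jl},\qquad\chi_{uu}=1-t_*^2+t_*^2\chi_{jj}.$$

The exact moments obey the same relations. The largest errors of BP and SusP consequently do not increase, while every leaf inherits $t_*$ times the error in Eq. (25). Choosing $K$ large, then $\varepsilon$ small, $t_*$ near 1, and $M$ large gives the following.

**Theorem 2.** *For every $\eta>0$ and every prescribed lower bound on the girth, there is an Ising system on which BP has a unique fixed point, all BP magnetizations and SusP covariances have error at most $\eta$, and every solution of I-SusP has $D_V\ge2-\eta$. If an error of at least $2-\eta$ is required only at one spin, all couplings can also be taken arbitrarily small.*

### B. Computational Cost

We reduce from the problem Pure-Circuit of Deligkas, Fearnley, Hollender, and Melissourgos [11]. An instance is a circuit, possibly with cycles, in which each gate involves three distinct nodes and each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ that satisfy two kinds of gate.

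- NOR has two inputs. Its output must be 1 if both inputs are 0, and must be 0 if either input is 1.
- PURIFY has two outputs. At least one must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.

This problem is PPAD-complete even when every node has total degree at most four in the graph joining inputs to outputs (Theorem 2.1 and Remark 2 of Ref. [11]).

We make each circuit node a terminal and call $h_j+\sum_iA_{ji}v_i$ the *drive* of $j$. Suppose that $\tanh^{-1}m_j$ is within $0.01$ of the drive at every terminal. Call $j$ *low* if $v_j\le0.001$ and *high* if $v_j\ge0.999$. Call it *strictly low* if $v_j\le0.0009$ and *strictly high* if $v_j\ge0.9991$. From $\tanh^2\theta\le\theta^2$ and $1-\tanh^2\theta\le4e^{-2\theta}$,

$$\text{drive}\in[0,0.02]\ \Rightarrow\ \text{strictly high},\qquad\text{drive}\ge5\ \Rightarrow\ \text{strictly low}.\tag{26}$$

For a NOR gate with inputs $i,i'$, give the output the drive $10(v_i+v_{i'})$. The output is strictly high if both inputs are low, and strictly low if either is high.

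For a PURIFY gate with input $i$ and outputs $j,j'$, add a terminal $l$. Give $l$, $j$, and $j'$ the drives $10v_i$, $10v_l$, and $10(1-v_i)$, respectively. By Eq. (26), $j$ is strictly high if $v_i\ge1/2$, and $j'$ is strictly low if $v_i\le1/2$. Both outputs are strictly low if $i$ is low, and both are strictly high if $i$ is high.

Consequently, an assignment satisfies the circuit provided that it gives 0 to all strictly low nodes and only to low nodes, and gives 1 to all strictly high nodes and only to high nodes.

Such an assignment can be read from very coarse data. Fix $0\le r<1$ and an integer $K$ with $5\cdot10^{-5}K>0.01+\tanh^{-1}r$. For each circuit node $i$, add two readout terminals with drives

$$K(v_i-0.00095)\qquad\text{and}\qquad K(0.99905-v_i).\tag{27}$$

The first has magnetization below $-r$ if $i$ is strictly low, and above $r$ if $i$ is not low. The second behaves in the same way with "high" in place of "low." Given any $\hat m$ with $\|\hat m-m\|_\infty\le r$, assign 0 to $i$ if its first readout is negative in $\hat m$, assign 1 if its second is, and assign $\bot$ otherwise. This assignment satisfies the circuit.

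The network is $B$-bounded with $B$ depending only on $r$. Move each of its finitely many field values by at most $0.005$ so that $\tanh h_i$ is rational, and fix a rational $\varepsilon<\varepsilon_0$ with $C\varepsilon\le0.005$. By Eq. (24), every $\varepsilon^4$-solution meets the tolerance $0.01$. The Ising system has size linear in the circuit, so this is a polynomial-time reduction. Existence of solutions and membership in PPAD are shown in Appendix B.

An unconditional bound follows from the same gates. Consider a chain of terminals in which $i+1$ has drive $10(1-v_i)$, and attach the first readout of Eq. (27) to its end. If the first terminal has drive 0, the whole chain is high. If it has drive 10, the whole chain is low. The readout magnetization is above $r$ in one case and below $-r$ in the other, so no single estimate is within $r$ of both. The two systems differ in one field, at distance $\Omega(n)$ from the readout. We thus arrive at the following.

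**Theorem 3.** *Fix $\ell\ge2$, a rational $\tau\in(0,1/2]$, and $0\le r<1$. There are constants $\Delta,h_{\max},\delta>0$ for which the following hold on the class of Ising systems with degrees at most $\Delta$, girth at least $2\ell+2$, $|t_{ij}|\le\tau$, and $|h_i|\le h_{\max}$, specified by rational $t_{ij}$ and $\tanh h_i$.*

1. *Finding a $\delta$-solution of I-SusP is PPAD-complete.*
2. *Finding a vector within maximum-norm distance $r$ of the magnetizations of some $\delta$-solution is PPAD-hard.*
3. *Any scheme for the second task needs $\Omega(n)$ sweeps in the worst case, if each field is initially known only at its own node, each sweep moves information a bounded distance, and each node outputs its own estimate.*

The range $r<1$ is optimal, because the zero vector achieves $r=1$. The third statement covers the synchronous I-SusP iteration with any fixed damping schedule, and it concerns the number of sweeps, each of which costs $O(n|E|)$ [4]. On all the hard systems, the exact magnetizations can be computed in a bounded number of sweeps by Sec. II C.

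### C. Discussion

Reference [4] suggests applying diagonal matching to approximations beyond Bethe. Consider any GFE of the form $\sum_Rc_RG_R(m)$, where $G_R$ is the exact GFE of the subsystem induced on a cluster $R$, and the $c_R$ sum to one over the clusters containing any given node or link. If every cluster has fewer nodes than the girth, each is a forest, and this GFE equals Eq. (1). Theorems 2 and 3 therefore hold for every such approximation with bounded cluster size.

The computational obstruction can nevertheless be removed by one additional term. Let $c_{ij}$ be the covariance of the pair distribution in Eq. (2). Keep $\Lambda=\Lambda(m)$, and replace $F_i=0$ by

$$F_i=\sum_{j\in\partial i}(\chi_{ij}-c_{ij})\frac{\partial k_{ij}}{\partial m_i}.\tag{28}$$

This scheme is still diagonally consistent. It is exact on trees, where $\Lambda=0$ and $\chi_{ij}=c_{ij}$. Appendix C shows that Eq. (28) is the stationarity condition of a single function, and that for bounded degrees and parameters it can be solved to residual $\delta$ in time polynomial in $n$ and $1/\delta$. We make no general claim about its accuracy.

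For the naive mean-field GFE, $k_{ij}=J_{ij}$ is constant and the additional term vanishes. This explains why the adaptive TAP equation has a free energy, whereas I-SusP can realize the nonreciprocal system (24).

## V. CONCLUSION

We showed that diagonal matching with the Bethe GFE can simulate directed networks on exactly solvable Ising systems of arbitrarily large girth. The feedback can turn a nearly exact approximation into one with nearly maximal error. With large enough constant bounds on degrees and fields, it also makes the equations PPAD-complete to solve at a small constant tolerance.

These are worst-case results. Although the individual couplings in Theorem 3 are weak, the terminal degrees are of order $\varepsilon^{-3}$, and $\sum_jJ_{ij}^2$ at a terminal is of order $\varepsilon^{-1}$. There is thus no conflict with the experiments of Ref. [4] or the expansion of Ref. [6]. The construction does not cover ferromagnets, graphs of small maximum degree, or the additional off-diagonal constraints of Ref. [7].

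## Appendix A: Diagonal Matching on the Three-Port Tree

Let $\rho_e\in(0,1)$ be the correlation coefficient across a link $e$ of $T$. The correlation coefficient $R_{uu'}$ of two nodes is the product of $\rho_e$ along the path between them. With $\lambda_u:=X_{uu}\alpha_u$, Eq. (10) becomes

$$\sum_{u'}R_{uu'}^2\lambda_{u'}=2R_{u1}R_{u2}.\tag{A1}$$

Let $\Pi$ be the path from port 1 to port 2. We claim that the solution vanishes off $\Pi$ and that, on $\Pi$,

$$\lambda_u=2R_{12}\Big(1-\sum_{e\in\Pi,\ e\ni u}\frac{\rho_e^2}{1+\rho_e^2}\Big).\tag{A2}$$

Take $u\in\Pi$. For a link $e=(u',u'')$ of $\Pi$ with $u''$ farther from $u$,

$$\frac{\rho_e^2}{1+\rho_e^2}\,(R_{uu'}^2+R_{uu''}^2)=R_{uu''}^2.$$

Each node of $\Pi$ other than $u$ is the far end of exactly one link. The left side of Eq. (A1) thus reduces to $2R_{12}=2R_{u1}R_{u2}$. For $u\notin\Pi$, both sides equal their values at the nearest node $\bar u\in\Pi$ multiplied by $R_{u\bar u}^2$. This proves the claim.

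The node $w$ lies on $\Pi$, and the two fractions in Eq. (A2) are each less than $1/2$. Hence $\alpha_w>0$.

## Appendix B: Fixed-Point Formulation and Membership in PPAD

Fix bounds on the degrees, $|J_{ij}|$, and $|h_i|$. Constants below depend only on these bounds. For $m=\tanh\theta$, define

$$\Theta_i(\theta):=h_i+\sum_{j\in\partial i}U_{ij}-\Lambda_i(m)m_i.$$

Its fixed points give exactly the solutions of I-SusP. By Eqs. (3) and (8), $\Theta$ takes values in a cube $[-L,L]^n$ with $L$ constant.

On any fixed cube in $\theta$, the $v_i$ are bounded below and $\|P\|=O(1)$. Hence the eigenvalues of $\chi$, and by the Schur product theorem those of $\chi\circ\chi$, are bounded below by a positive constant. Also $\|\chi\|\le\operatorname{tr}\chi\le n$. If $H$ is the Hessian of $G$, differentiating $\chi_{ii}=v_i$ gives

$$\sum_j\chi_{ij}^2\,d\Lambda_j=-(\chi\,dH\,\chi)_{ii}-dv_i.$$

Thus $\Lambda(m)$, $\chi$, and $\Theta$ have Lipschitz constants polynomial in $n$. In particular, Brouwer's theorem gives a solution for every finite Ising system.

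The function $\Phi$ in Eq. (7) is self-concordant. For a large constant initial value of the $\Lambda_i$, the matrix $P$ is diagonally dominant and $\Phi$ is within $O(n)$ of its minimum. On the corresponding sublevel set, the eigenvalues of $P$ lie between $e^{-O(n)}$ and $O(n)$. The damped Newton method [12] therefore computes $\Lambda(m)$ to $N$ bits in time polynomial in $N$ and the input size.

Finding a point with a prescribed small residual lies in PPAD for polynomially computable, polynomially continuous self-maps of a cube [13]. We apply this to $\Theta$ with residual $\delta/2$. Rounding $(m,\Lambda(m))$ to polynomially many bits then gives a $\delta$-solution.

## Appendix C: Variational Form of the Modified Equation

Put $\Gamma(m):=\frac12\min_\Lambda\Phi$. This is a minimum over positive definite matrices with prescribed off-diagonal entries $-k_{ij}(m)$, so the envelope theorem gives

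$$\frac{\partial\Gamma}{\partial m_i}=-m_iP_{ii}+\sum_{j\in\partial i}\chi_{ij}\frac{\partial k_{ij}}{\partial m_i}.$$

Let $\Gamma_{ij}$ be the same function for the single link $(i,j)$. There the minimizer has $P_{ii}=1/v_i+\omega_{ij}$ and $\chi_{ij}=c_{ij}$. Define

$$\Psi:=G-\Gamma+\sum_{(i,j)\in E}\Gamma_{ij}+\frac12\sum_i(1-|\partial i|)\ln v_i.$$

The idea of adding a Gaussian term and subtracting the part already counted follows Refs. [5, 14]. By Eq. (5),

$$\frac{\partial\Psi}{\partial m_i}=F_i-\sum_{j\in\partial i}(\chi_{ij}-c_{ij})\frac{\partial k_{ij}}{\partial m_i},$$

so Eq. (28) is $\nabla\Psi=0$.

For bounded degrees and parameters, $\partial\Psi/\partial m_i=\tanh^{-1}m_i+O(1)$. Gradient descent from $m=0$ with small steps therefore stays in a cube $[-m_*,m_*]^n$ with constant $m_*<1$. On this cube $|\Psi|=O(n)$. By Appendix B, $\nabla\Psi$ is efficiently computable there and has a Lipschitz constant $L_n$ polynomial in $n$.

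Enlarging $L_n$ if necessary, a step of size $1/L_n$ lowers $\Psi$ by at least $\|\nabla\Psi\|_2^2/(2L_n)$. A point with $\|\nabla\Psi\|_2\le\delta$ is thus reached within $O(nL_n/\delta^2)$ steps. This is the strategy used for the Bethe GFE in Ref. [8].
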